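# The limits of Fenchel-Rockafellar duality in order complete Banach lattices

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Following Zowe [16] and Kutateladze [10], Zălinescu [15] developed Fenchel-Rockafellar duality for objectives with values in an order complete vector lattice Z. For a convex perturbation with closed epigraph and domain D ⊂ X × Y, where X, Y, Z are Banach spaces and the cone of Z is normal, his Theorems 2.3 and 5.2 give a continuous multiplier if 0 lies in the core of the projection of D on Y. For real objectives, such interiority conditions have since been replaced by necessary and sufficient ones [6], [7]. The lattice-valued theory still rests mainly on interiority and general position [4], [11]. We determine how far it can be improved. We fix a closed convex set D and ask for which order complete Banach lattices Z duality holds, with a continuous multiplier, for all continuous convex objectives.

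In Section 2 we assume that D has interior points and that X is separable and superreflexive. There are then exactly three answers, according to Z. For finite-dimensional Z the scalar condition is enough. For lattices such as $L_\infty$ the exact condition is an error bound. For all the others, including $c_0$, $\ell_p$ and $L_p$ with p < ∞, it is the error bound together with an interior point of the feasible set in a closed affine subspace of finite codimension. For these lattices, interiority can therefore be given up in only finitely many directions.

In Section 3 we allow D to have empty interior and take X and Y to be Hilbert spaces. We find all sets that occur as the set of exponents p for which $L_p$-valued duality holds. The exponents in [1,2] behave alike, whereas in [2,∞) the possible sets are exactly the $F_\sigma$ sets. For example, there is a linear constraint in $\ell_2$ for which, when 2 ≤ p < ∞, the $L_p$-valued Kuhn-Tucker theorem is true if and only if p is rational. Section 4 gives these applications.

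## 1. Preliminaries

We denote by X and Y real Banach spaces and by Z ≠ {0} an order complete Banach lattice. Products carry the $\ell_2$-sum norm, and B(X,Z) is the space of continuous linear operators. The set D ⊂ X × Y is closed and convex, and its feasible set F = {x : (x,0) ∈ D} is assumed nonempty.

**Definition 1.1.** D is *Z-stable* if, for every continuous convex f : X × Y → Z such that v = inf{f(x,0) : x ∈ F} exists, there is T ∈ B(Y,Z) with
$$f(x,y)-Ty\ge v\quad\text{for all }(x,y)\in D. \tag{1.1}$$

If Φ is the restriction of f to D, this is the formula inf 𝒫 = max 𝒟 of [15, Theorem 2.3], with the maximum attained at a continuous operator.

Put E = X × ℝ, regarded as a subspace of G = E × Y. Let K ⊂ E and L ⊂ G be the closed convex cones generated by {(x,1) : x ∈ F} and {(x,1,y) : (x,y) ∈ D}. We call U ∈ B(E,Z) *positive* if U ≥ 0 on K. A *positive extension* of U is an extension $\tilde U\in B(G,Z)$ with $\tilde U\ge0$ on L.

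**Proposition 1.1.** D is Z-stable if and only if every positive U ∈ B(E,Z) has a positive extension. In Definition 1.1 it suffices to consider affine f independent of y.

Proof. Let U be positive. Apply (1.1) to f(x,y) = U(x,1), for which v ≥ 0. Then U(x,t) − Ty is a positive extension.

Conversely, let f and v be given. The sandwich theorem [15, Corollary 2.4] provides an affine h ≤ f with h ≥ v on F × {0}. From 2h(0) − f(−ξ) ≤ h(ξ) ≤ f(ξ) we see that h is bounded near 0, hence continuous. Write h(x,y) − v = U(x,1) + Wy. Then U is positive. If U(x,t) + Vy is a positive extension, then T = W − V satisfies (1.1). ∎

In particular, if D is a cone and F = {0}, then D is Z-stable exactly when every U ∈ B(X,Z) admits V ∈ B(Y,Z) with
$$Ux+Vy\ge0\quad\text{for all }(x,y)\in D. \tag{1.2}$$

We shall use an error bound and a condition of finite codimension:

(EB) there is κ > 0 such that dist(w,K) ≤ κ dist(w,L) for all w ∈ E;

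(FC) F lies in a closed affine subspace of finite codimension in X and has an interior point relative to it.

A linear operator U is *majorizing* if there is u ∈ Z with |Uw| ≤ ‖w‖u for all w.

**Lemma 1.1.** (i) A linear operator which is nonnegative on a convex cone with interior points is majorizing.

(ii) If (FC) holds, every positive U ∈ B(E,Z) is majorizing.

(iii) If X is separable and (FC) fails, there is a weak\* null sequence of norm one functionals $h_n\in E^*$ which are nonnegative on K.

Proof. (i) If the cone contains the closed unit ball centered at $w_0$, then $|Uw|\le\|w\|Uw_0$.

(ii) K has interior points in a closed subspace of finite codimension in E. The operator U is majorizing there by (i). It is also majorizing on a finite-dimensional complement.

(iii) Suppose there is no such sequence, and let $(w_i)$ be dense in E. Then for some n,
$$\|h\|\le n\sum_{i\le n}|h(w_i)|\quad\text{whenever }h\ge0\text{ on }K,$$
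since otherwise normalized counterexamples would form such a sequence. Put $C=n\sum_{i\le n}[-w_i,w_i]$. The set K + C is closed and convex, so by separation it contains the unit ball $B_E$. Hence $E_0=K-K$ has finite codimension, and $B_E\cap E_0\subset K+(C\cap E_0)$.

The set $C\cap E_0$ is bounded and finite-dimensional. It therefore lies in the convex hull of finitely many points $k_j-k_j'$ with $k_j,k_j'\in K$. With $k_0=\sum k'_j$ we obtain $k_0+(B_E\cap E_0)\subset K$. As K is closed, the closure of $B_E\cap E_0$ lies in $K-k_0\subset E_0$. Thus $E_0$ is closed and $k_0$ is interior to K in $E_0$. Adding a point of F × {1} and rescaling gives an interior point of the form $(x_1,1)$. Since F = {x : (x,1) ∈ K}, condition (FC) holds, a contradiction. ∎

**Lemma 1.2.** Suppose that some norm bounded sequence in Z is not order bounded, and let 1 ≤ q < ∞. Then there are a disjoint sequence $z_n\ge0$, which is not order bounded, and an increasing $J\in B(\ell_q,Z)$ such that $|Ja|\ge|a_n|z_n$ for all a and n.

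Proof. We first find a norm bounded disjoint sequence which is not order bounded. Assume there is none, and let $s_n\ge0$, $\|s_n\|\le1$. Represent Z as an order dense ideal of $C_\infty(Q)$, with Q compact and extremally disconnected [12, §50]. Let s be the supremum of $(s_n)$ in the complete lattice C(Q,[0,∞]).

We claim that every $v\in C_\infty(Q)$ with 0 ≤ 2v ≤ s belongs to Z. Let $Q_n$ be the closure of $\{s_n>v\}$, which is clopen. Outside the closure of $\bigcup Q_n$ we have s ≤ v, and so v = 0 there. Thus v is the supremum of its components on the sets $Q_n\setminus\bigcup_{k<n}Q_k$. These components are disjoint and the n-th is at most $s_n$. They are therefore order bounded in Z, which proves the claim.

Suppose s = ∞ on a nonempty clopen set R. By the claim, Z contains every element of $C_\infty(Q)$ supported in R. If R is finite, then $s_n(t)\le1/\|1_{\{t\}}\|$ for t ∈ R, contradicting s(t) = ∞. If R is infinite, it contains disjoint nonempty clopen sets $R_n$, and $\sup_n n1_{R_n}/\|1_{R_n}\|$ would be an element of Z of infinite norm. Hence $s\in C_\infty(Q)$, and the claim gives s/2 ∈ Z. So every norm bounded sequence is order bounded, against the hypothesis.

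Call a disjoint sequence $z_n\ge0$ *q-small* if it is not order bounded, while $(a_nz_n)$ is order bounded for each $a\in\ell_q$. By completeness of Z, the moduli of the sequence just found form a 1-small sequence. Suppose $(z_n)$ is q-small but not 2q-small. Choose $0\le b\in\ell_{2q}$ such that $(b_nz_n)$ is not order bounded. By Hölder's inequality $(b_nz_n)$ is 2q-small. By induction, q-small sequences exist for all finite q.

For such a sequence set $Ja=\sup_n a_nz_n$ for $0\le a\in\ell_q$. By disjointness J is additive and extends to an increasing linear operator with $|Ja|\ge|a_n|z_n$. Increasing linear operators between Banach lattices are continuous. ∎

**Remark 1.1.** Closed convex sets with (FC) are the compactly epi-Lipschitzian sets characterized by Borwein, Lucet and Mordukhovich [5], and Lemma 1.1(iii) is a form of their dual criterion. The reduction to disjoint sequences at the start of Lemma 1.2 is a familiar device for Levi-type properties; compare [1].

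## 2. Duality for domains with interior points

**Proposition 2.1.** If dim Z = ∞ and D is Z-stable, then (EB) holds.

Proof. Otherwise there are $w_n\in E$ with $\rho_n:=\operatorname{dist}(w_n,K)>4^n\operatorname{dist}(w_n,L)$. Choose norm one functionals $h_n$, nonnegative on K, with $h_n(w_n)=-\rho_n$. Choose also disjoint norm one elements $u_n\ge0$ of Z. The operator $Uw=\sum2^{-n}h_n(w)u_n$ has a positive extension $\tilde U$. For l ∈ L we have $Uw_n\ge\tilde U(w_n-l)$, and so
$$2^{-n}\rho_n\le\|(Uw_n)^-\|\le\|\tilde U\|\operatorname{dist}(w_n,L)\le4^{-n}\|\tilde U\|\rho_n .$$
This is impossible for large n. ∎

**Proposition 2.2.** If (EB) holds, every positive majorizing U ∈ B(E,Z) has a positive extension. If int D ≠ ∅, only majorizing operators have positive extensions.

Proof. Let |Uw| ≤ ‖w‖u. For k ∈ K we have −Uw ≤ U(k − w) ≤ ‖k − w‖u. Hence −Uw ≤ κ dist(w,L)u on E. The right side is sublinear on G, so the Hahn-Banach-Kantorovich theorem gives a linear extension with
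$$-\tilde Uw\le\kappa\operatorname{dist}(w,L)\,u\quad(w\in G). \tag{2.1}$$
It is continuous and nonnegative on L. The second assertion is Lemma 1.1(i), because int L ≠ ∅. ∎

**Theorem 2.1.** Let X be separable and superreflexive, and let int D ≠ ∅.

(i) If dim Z < ∞, then D is Z-stable if and only if it is ℝ-stable.

(ii) If dim Z = ∞ and every norm bounded sequence in Z is order bounded, then D is Z-stable if and only if (EB) holds.

(iii) For every other Z, the set D is Z-stable if and only if both (EB) and (FC) hold.

Proof. We use Proposition 1.1 throughout.

(i) Z is lattice isomorphic to some $\mathbb R^m$, and one extends coordinate by coordinate.

(ii) Necessity is Proposition 2.1. For sufficiency, any U ∈ B(E,Z) maps a dense sequence of $B_E$ into an order interval. Order intervals are closed, so U is majorizing and Proposition 2.2 applies.

(iii) Sufficiency follows from Lemma 1.1(ii) and Proposition 2.2. Necessity of (EB) is Proposition 2.1.

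Suppose D is Z-stable and (FC) fails. Take $(h_n)$ from Lemma 1.1(iii). It is weakly null, so after passing to a subsequence it is basic. In a superreflexive space every normalized basic sequence satisfies an estimate $\|\sum a_nh_n\|\le C\|a\|_s$ for some s > 1 [9]. By duality, $w\mapsto(h_n(w))_n$ is continuous from E into $\ell_q$, where q < ∞ is conjugate to s.

Take J and $(z_n)$ from Lemma 1.2 for this q, and put $Uw=J((h_n(w))_n)$. This operator is positive, so it has a positive extension. By Proposition 2.2 there is u with
$$|h_n(w)|z_n\le|Uw|\le\|w\|u\quad\text{for all }w\text{ and }n.$$
Since $\|h_n\|=1$, we get $z_n\le u$ for all n, a contradiction. ∎

**Corollary 2.1.** Under the hypotheses of Theorem 2.1, if D is $\ell_p$-stable for one p < ∞, then it is Z-stable for every order complete Banach lattice Z.

**Remark 2.1.** The three conditions are distinct. The cone D = {(x,y) ∈ X × ℝ : ‖x‖ ≤ y} satisfies (EB), and it satisfies (FC) only if dim X < ∞. It never satisfies the condition $0\in{}^i(P_YD)$ of [15].

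Next put $\varphi_\theta=(\cos\theta,\sin\theta,1)$ and
$$D=\{(x,y)\in\mathbb R^3\times\mathbb R:\ \theta\langle\varphi_\theta,x\rangle+y\ge0\ \text{ for }0\le\theta\le2\pi\}.$$
The dual cone of D is generated by the vectors $(\theta\varphi_\theta,1)$, and that of F by the $\varphi_\theta$ with 0 < θ ≤ 2π. Hence D is ℝ-stable. For 0 < θ < 2π the vector $\varphi_\theta$ spans an extreme ray, so an extension $(\varphi_\theta,\lambda)$ nonnegative on D has λ ≥ 1/θ. By (2.1), condition (EB) fails. This scalar phenomenon is known from Bauschke, Borwein and Tseng [2].

## 3. The Hilbert space case

In this section X and Y are Hilbert spaces, and D may have empty interior. Put
$$\Sigma(D)=\{p\in[1,\infty]: D\text{ is }\ell_p\text{-stable}\}.$$
Let $\gamma_m(p)\in[0,\infty]$ be the infimum of the numbers c such that every positive $U:E\to\ell_p^m$ has a positive extension of norm at most c‖U‖. Let $\gamma(p)=\sup_m\gamma_m(p)$.

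**Lemma 3.1.** For 1 ≤ p ≤ ∞ the following are equivalent: D is $L_p(0,1)$-stable; p ∈ Σ(D); γ(p) < ∞.

Proof. The first condition implies the second, since $\ell_p$ is a sublattice of $L_p$ and the range of a positive projection.

If γ(p) = ∞, choose positive $U_k:E\to\ell_p^{m_k}$ of norm $2^{-k}$ with no positive extension of norm at most k. Then $(U_k)_k:E\to\ell_p$ has no positive extension.

Finally, let γ(p) < ∞ and let $U:E\to L_p$ be positive. The conditional expectations $\mathbb E_\pi$ over finite measurable partitions converge strongly to the identity, and their ranges are lattice isometric to spaces $\ell_p^m$. So the operators $\mathbb E_\pi U$ have uniformly bounded positive extensions. A pointwise weak\* cluster point is a positive extension of U with values in $L_p^{**}$. Compose it with a positive projection of $L_p^{**}$ onto $L_p$. ∎

**Lemma 3.2.** If 1 ≤ p < 2, then p ∈ Σ(D) if and only if 2 ∈ Σ(D).

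Proof. Let 1/s = 1/p − 1/2, and write $M_b$ for coordinatewise multiplication by b. We use Maurey's factorization theorem [13]: every operator U from a Hilbert space into $\ell_p^m$ can be written $M_bW$, where W maps into $\ell_2^m$, ‖W‖ ≤ C‖U‖ and $\|b\|_s\le1$, with C depending only on p. Increasing C, we may take all $b_i>0$. Then W is nonnegative wherever U is. Extending W gives γ(p) ≤ Cγ(2).

Conversely, let γ(p) < c and let $U:E\to\ell_2^m$ be a positive contraction. Call I ⊂ {1,…,m} *good* if $M_{1_I}U$ has a positive extension of norm at most 2Cc.

Given a strictly positive probability vector μ, put $a_i=\mu_i^{1/s}$. The contraction $M_aU:E\to\ell_p^m$ has a positive extension of the form $M_bW$, with b as above and ‖W‖ ≤ Cc. The set $I=\{i:b_i\le2a_i\}$ is good, as the extension $M_{1_Ib/a}W$ shows. Its complement has μ-measure at most $2^{-s}\sum b_i^s\le1/2$.

There are finitely many sets I, so by continuity every probability vector gives mass at least 1/2 to some good set. By the minimax theorem, some convex combination σ of indicators of good sets satisfies σ ≥ 1/2 in every coordinate. Now $M_\sigma U$ has a positive extension of norm at most 2Cc. Multiplying by 1/σ gives γ(2) ≤ 4Cc. ∎

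For a cone $D_0\subset X_0\times Y_0$ with feasible set {0}, let c(p) be the infimum of the numbers c such that every $U\in B(X_0,\ell_p)$ admits V satisfying (1.2) on $D_0$ with ‖V‖ ≤ c‖U‖. The next result shows that c can have a peak on any prescribed compact interval in [2,∞).

**Proposition 3.1.** Let 2 ≤ a ≤ b < ∞, 0 < δ ≤ 1 and ε > 0. There are finite-dimensional Hilbert spaces $X_0,Y_0$ and a pointed polyhedral cone $D_0\subset X_0\times Y_0$ with feasible set {0} such that c is finite on [2,∞] and
$$c(p)\ge1/\varepsilon\ \text{ for }p\in[a,b],\qquad c(p)\le\varepsilon\ \text{ for }p\in[2,\infty]\setminus(a-\delta,b+\delta).$$

Proof. Fix an integer m ≥ 8(b+1)/δ. For a large integer n put
$$N=\lceil n^{b/2}\rceil,\qquad d=\lceil n^{a/2-\delta/4}\rceil,\qquad t=\lfloor n^{a/2-3\delta/8}\rfloor,$$
$$\tau=n^{-\delta/(12b)},\qquad\Gamma=8\log(100N),\qquad\nu=\Gamma/\tau^2 .$$
Since $\tau^{-2}\le n^{\delta/12}$ and Γ = O(log n), for large n we have
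$$1\le\nu<n,\qquad \nu\, n^{(a-\delta)/2}\le t. \tag{3.1}$$

*Step 1: a system of vectors.* There are unit vectors $\theta_1,\dots,\theta_N\in\ell_2^n$ with
$$\sum_{k\in I}\langle x,\theta_k\rangle^2\le\Gamma\|x\|^2\quad\text{for all }x\text{ and all }|I|\le n. \tag{3.2}$$
To see this, take independent random coordinates $\pm n^{-1/2}$. The unit sphere has a 1/4-net with at most $9^n$ points. The norm of an n × n matrix M is at most twice the maximum of ⟨Mx,x′⟩ over x, x′ in this net. For a fixed choice of n rows and of x, x′, Hoeffding's inequality bounds the probability of $\langle Mx,x'\rangle>\sqrt\Gamma/2$ by $e^{-n\Gamma/8}$. So (3.2) fails with probability at most $N^n81^n(100N)^{-n}<1$.

As ν < n, it follows from (3.2) that
$$\#\{k:|\langle x,\theta_k\rangle|>\tau\|x\|\}\le\nu\quad\text{for every }x. \tag{3.3}$$

*Step 2: a system of sets.* There are nonempty sets $S_1,\dots,S_N\subset\{1,\dots,d\}$, each with at most m elements, such that $|\bigcup_{k\in I}S_k|\ge|I|$ whenever |I| ≤ t. Indeed, form each $S_k$ by m independent uniform draws. Since $Nd\le4n^b$ and $t/d\le n^{-\delta/8}$, the probability of failure is at most
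$$\sum_{s=1}^tN^sd^s(t/d)^{ms}\le\sum_{s\ge1}(4/n)^s<1 .$$

Suppose that $0\le\omega_k\le1$ and $\sum_k\omega_k\le t$. For every I we then have $\sum_{k\in I}\omega_k\le\min(|I|,t)\le|\bigcup_{k\in I}S_k|$. The weighted form of Hall's theorem, a case of the max-flow min-cut theorem, gives numbers $\lambda_{kj}\ge0$, zero unless $j\in S_k$, with
$$\sum_j\lambda_{kj}=1\ \text{ for all }k,\qquad\sum_k\omega_k\lambda_{kj}\le1\ \text{ for all }j. \tag{3.4}$$

*Step 3: the cone.* Let $X_0=\ell_2^n$, and let $Y_0$ have orthonormal basis $e_0,e_1,\dots,e_d$. Let $D_0$ be generated by the 2N vectors $(\pm\theta_k,w_k)$, where
$$w_k=\tau\sqrt n\,e_0+\nu\sum_{j\in S_k}e_j .$$
All generators have positive $e_0$-coordinate, so $D_0$ is pointed and its feasible set is {0}. Condition (1.2) becomes
$$Vw_k\ge|U\theta_k|\quad(1\le k\le N). \tag{3.5}$$

*Step 4: large exponents.* Let $U:X_0\to\ell_p$ be a contraction. Put $Ve_0=(\tau\sqrt n)^{-1}\sup_k|U\theta_k|$ and $Ve_j=0$ for j ≥ 1. Then (3.5) holds, so $c(p)\le N^{1/p}/(\tau\sqrt n)<\infty$. If p ≥ b + δ, then
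$$N^{1/p}\le2n^{1/2-\delta/(2b+2\delta)}\le2\tau\sqrt n,$$
and hence c(p) ≤ 2.

*Step 5: small exponents.* Let 2 ≤ p ≤ a − δ, and let $Ux=(\langle x,x_i\rangle)_i$ be a contraction into $\ell_p$. Put $u=(\|x_i\|)_i$. The sequence $u^2$ is the sum of the squares of the images of an orthonormal basis of $X_0$. The triangle inequality in $\ell_{p/2}$ therefore gives $\|u\|_p\le\sqrt n$. Set
$$u_k=(|U\theta_k|-\tau u)^+,\qquad\omega_k=\|u_k\|_p^p\le1 .$$
We have $u_k\le u$, and by (3.3) at most ν of the $u_k$ are nonzero at any coordinate. Hence $\sum\omega_k\le\nu n^{p/2}\le t$ by (3.1). Take $\lambda_{kj}$ as in (3.4) and define
$$Ve_0=u/\sqrt n,\qquad Ve_j=\nu^{-1}\sum_k\lambda_{kj}u_k\quad(j\ge1).$$
Then $Vw_k\ge\tau u+u_k\ge|U\theta_k|$. For $y=\sum_{j\ge1}y_je_j$, the bound on the overlaps, Jensen's inequality and (3.4) give
$$\|Vy\|_p^p\le\nu^{-1}\sum_k\omega_k\Big|\sum_j\lambda_{kj}y_j\Big|^p\le\sum_j|y_j|^p\le\|y\|^p .$$
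Also $\|Ve_0\|_p\le1$. Thus ‖V‖ ≤ 2 and c(p) ≤ 2.

*Step 6: the lower bound.* Let a ≤ p ≤ b and $r=\lceil n^{p/2}\rceil$, so that n ≤ r ≤ N. Consider $Ux=(\langle x,\theta_k\rangle)_{k\le r}$. If ‖x‖ = 1, then by (3.2) the n coordinates of largest modulus have $\ell_2$-norm at most $\sqrt\Gamma$, and each remaining one has modulus at most $\sqrt{\Gamma/n}$. So $\|U\|\le3\sqrt\Gamma$.

If V satisfies (3.5), the k-th coordinate of $Vw_k$ is at least 1 for each k ≤ r. Let $d_j$ be the number of k ≤ r with $j\in S_k$, so that $\sum d_j\le mr$. Summing over k and using Hölder's inequality twice, we find
$$r\le\|V\|\Big(\tau\sqrt n\,r^{1-1/p}+\nu\sum_{j=1}^dd_j^{1-1/p}\Big)\le\|V\|\,r\big(\tau+m\nu(d/r)^{1/p}\big).$$
Here $(d/r)^{1/p}\le2n^{-\delta/(4b)}=2\tau^3$. Therefore
$$c(p)\ge\frac{n^{\delta/(12b)}}{3\sqrt\Gamma\,(1+2m\Gamma)}\quad\text{for all }p\in[a,b].$$
Choose n so that the right side exceeds $2/\varepsilon^2$. Replacing the generators by $(\pm\frac\varepsilon2\theta_k,w_k)$ multiplies c by ε/2 and finishes the proof. ∎

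For A ⊂ [2,∞) write
$$\Sigma_A=\{p\in[1,\infty):\max(p,2)\in A\}\cup\{\infty\}.$$

**Theorem 3.1.** (i) If X and Y are Hilbert spaces, then Σ(D) is either empty or equal to $\Sigma_A$ for an $F_\sigma$ set A ⊂ [2,∞).

(ii) For every $F_\sigma$ set A ⊂ [2,∞) there is a pointed closed convex cone $D\subset\ell_2\times\ell_2$ with F = {0} and $\Sigma(D)=\Sigma_A$.

Proof. (i) The number $\gamma_1$ does not depend on p, and coordinatewise extension gives $\gamma(\infty)=\gamma_1\le\gamma(p)$. By Lemma 3.1, a nonempty Σ(D) contains ∞. Comparing norms on $\mathbb R^m$ gives $\gamma_m(q)\le m^{|1/p-1/q|}\gamma_m(p)$. So each set {p : γ(p) ≤ k} is closed, and Σ(D) is an $F_\sigma$. Lemma 3.2 completes the description.

(ii) Write A as the union of an increasing sequence of compact sets $A_l$, and put $O_l=[2,\infty)\setminus A_l$. Divide each component of $O_l$ into consecutive compact intervals [a,b], accumulating only at ends that do not belong to the component. To each interval attach δ ∈ (0,1] smaller than the lengths of its neighbors. The enlarged intervals (a − δ, b + δ) ∩ [2,∞) then lie in $O_l$, and each point belongs to only finitely many of them.

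List the triples obtained for all l, with repetitions, as $(a_i,b_i,\delta_i)$, i ≥ 1. A point of A belongs to only finitely many $O_l$, hence to only finitely many enlarged intervals. A point of [2,∞) ∖ A belongs to $[a_i,b_i]$ for infinitely many i.

Let $D_i\subset X_i\times Y_i$, with constants $c_i(p)$, be given by Proposition 3.1 for the i-th triple and $\varepsilon=2^{-i}$. Let X and Y be the Hilbert sums of the $X_i$ and of the $Y_i$, and put
$$D=\{(x,y):(x_i,y_i)\in D_i\text{ for all }i\}.$$
This is a pointed closed convex cone with F = {0}.

If p ∈ A ∪ {∞}, then $\sum c_i(p)<\infty$. Given $U\in B(X,\ell_p)$, choose $V_i$ satisfying (1.2) on $D_i$ for $U|_{X_i}$, with $\|V_i\|\le(c_i(p)+2^{-i})\|U\|$. Then $Vy=\sum V_iy_i$ is continuous and satisfies (1.2) on D. So p ∈ Σ(D).

If p ∈ [2,∞) ∖ A, then $c_i(p)\ge2^i$ for infinitely many i. For these i choose $U_i:X_i\to\ell_p$ of norm $i^{-2}$ such that every $V_i$ satisfying (1.2) has norm at least $2^{i-1}i^{-2}$. Put $U_i=0$ for the other i. The operator $Ux=(U_ix_i)_i$ maps X continuously into $\ell_p(\ell_p)=\ell_p$. A continuous V satisfying (1.2) would have uniformly bounded diagonal blocks $V_i$, which is impossible. So p ∉ Σ(D).

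The exponents below 2 are settled by Lemma 3.2. ∎

**Remark 3.1.** The empty set also occurs, since D = {(x,y) ∈ ℝ² : x² ≤ y} is not even ℝ-stable. If X is separable and int D ≠ ∅, Theorem 2.1 leaves only the possibilities ∅, {∞} and [1,∞]. Theorem 3.1 thus shows that the interior point cannot be omitted from Theorem 2.1.

**Remark 3.2.** The closest earlier work that we know concerns the extension of operators into $\ell_p$ without positivity. Casazza and Nielsen [8] and Oikhberg, Taylor, Tradacete and Troitsky [14, Section 4] study that property and compare different exponents. In Hilbert spaces it always holds, so the dependence on p in Theorem 3.1 comes entirely from the cone. Steps 1 and 2 are standard random constructions. The critical number $n^{p/2}$ of vectors in Step 6 is the one that governs Euclidean subspaces of $\ell_p^N$; see [3].

## 4. Applications to the Kuhn-Tucker theorem

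Let Y be ordered by a closed convex cone P. Let g : X → Y be continuous and convex, with F = {x : g(x) ≤ 0} nonempty. We say that g *admits Z-multipliers* if, for every continuous convex f : X → Z such that v = inf f(F) exists, there is an increasing T ∈ B(Y,Z) with f + T∘g ≥ v on X. When the infimum is attained at $x_0$, this amounts to the Kuhn-Tucker conditions $Tg(x_0)=0$ and $0\in\partial(f+T\circ g)(x_0)$ of [15, Theorem 4.1].

**Theorem 4.1.** Let X be separable and superreflexive and let int P ≠ ∅. Suppose that Z contains a norm bounded sequence which is not order bounded. Then g admits Z-multipliers if and only if D = epi g satisfies (EB) and F satisfies (FC).

Proof. D is closed and convex and has interior points. As Z is Archimedean, the inequality f(x) + Ty ≥ v holds on D exactly when T is increasing and f + T∘g ≥ v. By the last assertion of Proposition 1.1, g admits Z-multipliers if and only if D is Z-stable. Apply Theorem 2.1(iii). ∎

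**Remark 4.1.** The Slater condition (5.5) of [15] makes the interior of F nonempty. In the setting of Theorem 4.1, any condition on g that guarantees Z-multipliers must do the same up to finite codimension.

**Theorem 4.2.** For every $F_\sigma$ set A ⊂ [2,∞) there are a pointed closed convex cone $P\subset\ell_2$ and a linear isometry g of $\ell_2$ into $\ell_2$ with the following property. The constraint g(x) ∈ −P admits $L_p(0,1)$-multipliers, or $\ell_p$-multipliers, if and only if $p\in\Sigma_A$.

Proof. Take D from Theorem 3.1(ii). Order $X\times Y\cong\ell_2$ by P = D, and put g(x) = −(x,0). The only feasible point is 0. For a linear objective U, a multiplier is a continuous linear T, nonnegative on D, with T(x,0) = Ux. Its existence is condition (1.2). For a general f, a multiplier for any U ∈ ∂f(0) is also one for f. Such a U exists and is continuous by [15, Theorem 1.3 and Remark 5.1]. Hence g admits Z-multipliers exactly when D is Z-stable. Now use Theorem 3.1 and Lemma 3.1. ∎

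**Remark 4.2.** One may take for A the rational numbers of [2,∞), a single exponent, or the complement of a single exponent in [2,∞). By Theorem 3.1(i), the irrational numbers of [2,∞) are never the set Σ(D) ∩ [2,∞). All the constraints in Theorem 4.2 admit scalar and $L_\infty$-valued multipliers. Yet for $p\notin\Sigma_A$ there is a continuous linear objective U for which U + T∘g is a nonzero linear operator for every increasing continuous T. The primal problem is then solvable, while its dual has no continuous feasible point.

## References

1. Y. A. Abramovich, A. W. Wickstead - When each continuous operator is regular, II, Indag. Math. 8 (1997), 281-294.
2. H. H. Bauschke, J. M. Borwein, P. Tseng - Bounded linear regularity, strong CHIP, and CHIP are distinct properties, J. Convex Anal. 7 (2000), 395-412.
3. G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, C. M. Newman - On uncomplemented subspaces of $L_p$, 1 < p < 2, Israel J. Math. 26 (1977), 178-187.
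4. J. M. Borwein - Continuity and differentiability properties of convex operators, Proc. London Math. Soc. 44 (1982), 420-444.
5. J. M. Borwein, Y. Lucet, B. Mordukhovich - Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375-393.
6. R. I. Boţ, E. R. Csetnek - Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements, Optimization 61 (2012), 35-65.
7. R. I. Boţ, S.-M. Grad, G. Wanka - New regularity conditions for strong and total Fenchel-Lagrange duality in infinite dimensional spaces, Nonlinear Anal. 69 (2008), 323-336.
8. P. G. Casazza, N. J. Nielsen - The solution to the Maurey extension problem for Banach spaces with the Gordon-Lewis property and related structures, arXiv:math/9910073.
9. R. C. James - Super-reflexive spaces with bases, Pacific J. Math. 41 (1972), 409-419.
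10. S. S. Kutateladze - Convex operators (in Russian), Uspehi Mat. Nauk 34 (1979), 167-196.
11. A. G. Kusraev, S. S. Kutateladze - Subdifferentials: Theory and Applications, Kluwer, Dordrecht, 1995.
12. W. A. J. Luxemburg, A. C. Zaanen - Riesz Spaces I, North-Holland, Amsterdam, 1971.
13. B. Maurey - Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, Astérisque 11 (1974).
14. T. Oikhberg, M. A. Taylor, P. Tradacete, V. G. Troitsky - Free Banach lattices, arXiv:2210.00614.
15. C. Zălinescu - The Fenchel-Rockafellar duality theory for mathematical programming in order complete vector lattices and applications, INCREST Preprint Series in Mathematics No. 45, Bucharest, 1980.
16. J. Zowe - A duality theorem for a convex programming problem in order complete vector lattices, J. Math. Anal. Appl. 50 (1975), 273-287.
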